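# Reconstructing the data from the Bagging estimator of a high-dimensional correlation matrix

Claude

*Autonomous unpublished manuscript*

**Abstract** A sample correlation matrix is a summary: however many variables are measured, it determines the $n$ standardized observations only up to a rotation. The Bagging estimator averages the correlation matrices of $T$ bootstrap resamples in order to be invertible when the dimension $p$ exceeds $n$. We ask whether it is still a summary, and show that it is not. For any data with a density, the estimator alone, without the resampling indices, determines all standardized observations up to their order and one common sign. This happens with high probability once $p$ exceeds $2n$ and $T$ exceeds $1.337\log n$, to first order, and both constants are sharp. We find the limiting reconstruction probability in the critical window for $T$. For large $T$, we show that $2n-2$ variables suffice and $2n-4$ do not. When $p\ge (nT)^2$, an explicit linear-algebra algorithm performs the reconstruction.

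**Keywords** Bagging technique · Sample correlation matrix · Identifiability · Data reconstruction · Rigidity

## 1 Introduction

Correlation matrices are often shared when the records behind them cannot be. For continuous data there is a simple reason to regard this as a real reduction. The sample correlation matrix is unchanged when the $n$ standardized observations are mixed by an orthogonal matrix that fixes the constant vector. A continuum of datasets therefore produces the same matrix, whatever the dimension $p$.

When $p>n$ the sample correlation matrix is singular. Bongiorno (2020) and Wang et al. (2022) proposed to repair it by Bagging (Breiman, 1996), that is, by averaging the correlation matrices of $T$ bootstrap resamples. Bongiorno estimated how many resamples make the average positive-definite. Wang et al. studied positive-definiteness and mean squared error. They also noticed that the repair fails for covariance matrices, so that it depends on standardizing each resample separately. This suggests a question which, to our knowledge, has not been asked. If the standardization puts into the matrix something that the sample correlation matrix had lost, how much of the data comes back? We show that all of it does.

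Recovering records from statistics is a central topic in data privacy. Dinur and Nissim (2003) and Kasiviswanathan et al. (2013) recover a discrete attribute from answers to known queries. Wang et al. (2009) attack published correlations between genetic markers, and Paige et al. (2021) recover genotypes by comparing models fitted on overlapping cohorts. In our problem the entries are continuous, no part of the data is known, and the resamples are hidden. Only one matrix is observed.

Our methods are closer to rigidity theory (Asimow and Roth, 1978). Singer and Cucuringu (2010) applied it to Gram matrices, and Cruickshank et al. (2023) extended it to general polynomial measurements. We borrow its use of generic points and infinitesimal motions. Our passage from local to global uniqueness is analogous to the theorem of Tanigawa (2015) that a graph which stays rigid after the deletion of any vertex is globally rigid. Those results assume a known measurement function, whereas ours depends on the unknown resamples.

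This paper makes three contributions: (a) we give an explicit algorithm that recovers the standardized data from the Bagging estimator; (b) we show that the number of variables needed for reconstruction is $(2+o(1))n$, and locate it within one unit when $T$ is large; (c) we find the sharp threshold for $T$ and the limiting reconstruction probability near it.

Section 2 formulates the problem and gives the algorithm. Section 3 states the theoretical results, Sect. 4 applies them to the release of summary statistics, and Sect. 5 concludes. All proofs are in Appendix A.

## 2 Reconstruction algorithm

Let $\mathbf X$ be an $n\times p$ data matrix. We assume only that its $np$ entries have a joint Lebesgue density. Let $\mathbf Y=(y_1,\dots,y_p)$ be obtained by standardizing each column. Almost surely every $y_j$ belongs to the set $\mathbb S$ of standardized vectors with distinct entries. This is a dense open subset of a sphere of dimension $d=n-2$.

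**Definition 1 (Design)** Draw $T$ independent bootstrap resamples of size $n$, independently of $\mathbf X$. Let $w_{it}$ be the number of times row $i$ occurs in resample $t$. The *design* is $\mathbf W=(w_{it})$, with columns $w_t$. The *signature* of row $i$ is $(w_{i1},\dots,w_{iT})$, and $S_t=\{i:w_{it}>0\}$.

The Bagging estimator $\mathbf R^{\rm Bag}$ is the average of the $T$ resampled correlation matrices. It is unchanged by $\mathbf Y\mapsto-\mathbf Y$, and its law given the data does not depend on the order of the rows. So the most one can recover is
$$[\mathbf Y]=\{\pm\Pi\mathbf Y:\ \Pi\text{ a permutation matrix}\}.$$

**Definition 2 (Reconstruction Probability)** $P_n$ is the supremum of $\Pr(\hat{\mathbf Y}(\mathbf R^{\rm Bag})\in[\mathbf Y])$ over measurable maps $\hat{\mathbf Y}$. If a resample contains only one distinct row, the estimator is undefined and reconstruction is counted as failing.

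Let $V=\mathbb R^n/\mathbb R\mathbf 1$, which we identify with the centered vectors when convenient. Put
$$\mu_t(x)=\frac1n\sum_i w_{it}x_i,\qquad Q_t(x,y)=\sum_i w_{it}\,(x_i-\mu_t(x))(y_i-\mu_t(y)),$$
and $Q_t(x)=Q_t(x,x)$. The matrix of $Q_t$ is $\operatorname{diag}(w_t)-w_tw_t^\top/n$.

Let $E_t=V/\ker Q_t$, with inner product $Q_t$, and write $[x]_t$ for the class of $x$ in $E_t$. The orthogonal sum $E=\bigoplus_tE_t$ has dimension $N=\sum_t(|S_t|-1)$. Then
$$T\,\mathbf R^{\rm Bag}_{jl}=\langle\Psi(y_j),\Psi(y_l)\rangle,\qquad \Psi(x)=\big(Q_t(x)^{-1/2}[x]_t\big)_{t\le T}.\tag{1}$$

**Definition 3 (Regular)** A design with $T\ge4$ is *regular* if the following hold.

- (R1) For any four resamples, each of the 16 patterns of presence and absence is realized by some row.
- (R2) Every row occurs in at least two resamples.
- (R3) Proportional signatures are equal, and no three rows have the same signature.

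Condition (R1) implies that the sets $S_t$ are distinct, that $|S_t|\ge8$, and that $|S_t\cap S_u|\ge4$.

**Definition 4 (Saturated)** A family $y_1,\dots,y_p\in\mathbb S$ is *saturated* if it spans $V$, and every quadratic form on $E$ that vanishes at all $\Psi(y_j)$ vanishes on $\Psi(\mathbb S)$.

Algorithm 1 first separates the resamples (Steps 1–2), then undoes their standardizations (Step 3), and finally separates the observations (Steps 4–6). It uses only linear systems, symmetric eigendecompositions and square roots, on matrices of size polynomial in $n$, $p$ and $T$.

---

**Algorithm 1** Reconstruction from $\mathbf R^{\rm Bag}$

1. Write $T\mathbf R^{\rm Bag}$ as the Gram matrix of vectors $\psi_1,\dots,\psi_p$ spanning a Euclidean space. Compute the space $\mathcal Q$ of symmetric operators $B$ for which $\langle\psi_j,B\psi_j\rangle$ does not depend on $j$.
2. Compute $\mathcal D=\{B\in\mathcal Q: BM+MB\in\mathcal Q\text{ for all }M\in\mathcal Q\}$. Number its joint eigenspaces $1,\dots,T$, and let $\psi_{tj}$ be the components of $\psi_j$.
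3. For $t\ge2$, let $\pi_t$ be the orthogonal projection onto the sum of the ranges of the blocks $B_{t1}$, $B\in\mathcal Q$. Find a linear map $\Gamma\ne0$ and numbers $\rho_{tj}$ with $\Gamma\psi_{1j}=\rho_{tj}\pi_t\psi_{tj}$ for all $j$. Put $x_j=(\psi_{1j},\rho_{2j}\psi_{2j},\dots,\rho_{Tj}\psi_{Tj})$. On $\tilde V=\operatorname{span}(x_j)$, let $\tilde Q_t$ be the squared norm of the $t$-th component.
4. For $t=1,2,3$, let $K_t=\ker\tilde Q_t$. Let $K_t^*$ be the annihilator of $\sum_{u,v}\big(\tilde Q_u(K_t)\cap\operatorname{range}\tilde Q_v\big)$, where $t,u,v$ are distinct. Choosing $K_t$ or $K_t^*$ for each $t$ gives eight intersections. Form their external direct sum $\hat V$, and let $g$ span the kernel of the summation map $\hat V\to\tilde V$.
5. Pull each $\tilde Q_t$ back to $\hat V$. Find a linear form $\ell_t$ with $\tilde Q_t(x,y)=-\ell_t(x)\ell_t(y)$ whenever $x,y$ lie in different summands. Put $D_t=\tilde Q_t+\ell_t^2$ and $D=\sum_tD_t$.
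6. Decompose $g$ along the joint eigenspaces of the operators $D^{-1}D_t$. In each two-dimensional eigenspace, split the component of $g$ into two $D$-orthogonal vectors of equal $D$-length. The resulting vectors form a basis of $\hat V$. Express a lift of each $x_j$ in this basis and standardize.

---

## 3 Theoretical properties

Logarithms are natural, and
$$\beta=e^{-3}\sum_{k\ge0}\frac1{(k!)^3}\approx0.1060$$
is the probability that three independent Poisson(1) variables coincide. Our main result is the following.

**Theorem 1** *There is an absolute constant $C$ with the following properties. Let $n\to\infty$ and $\log T=o(n)$.*

*(a) If $p\ge2n+C\log^8n$, then*
$$P_n=\exp\Big\{-\binom n3\beta^T\Big\}+o(1).$$
*If $p\ge(nT)^2$, Algorithm 1 attains this value.*

*(b) If $p\ge2n-2$ and $T\ge Cn^3$, then $P_n\to1$.*

*(c) If $2\le p\le2n-4$, then $P_n=0$ for every $T$.*

*The reconstruction maps in (a) and (b) do not depend on the law of $\mathbf X$. The upper bounds in (a) and (c) hold even if the design is revealed.*

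The transition in $T$ thus occurs at $3\log n/\log(1/\beta)\approx1.337\log n$, in a window of bounded width. The rest of this section gives the ingredients. Apart from Lemma 3, they are statements about a fixed design and a finite sample. "Generic" means outside a semialgebraic set of lower dimension, so the data are generic almost surely.

### 3.1 Exact reconstruction

For a set $I$ of rows, let $V_I\subset V$ be the image of the vectors supported on $I$. Let $H_I$ be the space of vectors supported on $I$ with sum zero, viewed as linear forms on $V$. Then $Q_t$ has kernel $V_{S_t^c}$ and range $H_{S_t}$.

**Lemma 1** *Let the design be regular.*

*(a) The image under $\Psi$ of any nonempty open set spans $E$.*

*(b) Suppose $x$ has distinct entries and $[\xi+\theta_tx]_t=0$ for all $t$. Then the $\theta_t$ are equal and $\xi=-\theta_1x$ in $V$. This also holds over $\mathbb C$. In particular, $\Psi$ is an immersion on $\mathbb S$.*

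*(c) For a symmetric operator $B$, the function $\langle\Psi,B\Psi\rangle$ is constant if and only if each block $B_{tt}$ is scalar and, for $t\neq u$, the form $\langle[x]_t,B_{tu}[y]_u\rangle$ belongs to $\bigwedge^2H_{S_t\cap S_u}$.*

**Theorem 2** *If the design is regular and $\mathbf Y$ is saturated, Algorithm 1 returns an element of $[\mathbf Y]$. Saturation is an open condition, and it holds generically when $p\ge N(N+1)/2$.*

### 3.2 Number of variables

Let $\Phi_p$ send $\mathbf Y\in\mathbb S^p$ to the off-diagonal entries in (1). Let $\delta_p$ be the generic dimension of the kernel of $d\Phi_p$. If $\delta_p=0$ and the design is known, the data are locally determined. One more variable gives global uniqueness without knowledge of the design.

**Theorem 3** *Let $\mathbf W$ be regular, $p\ge3$ and $\delta_{p-1}=0$. For generic $\mathbf Y$ the following holds. If $\mathbf Y'\in\mathbb S^p$ and a regular $n\times T$ design $\mathbf W'$ give the same Bagging estimator as $(\mathbf Y,\mathbf W)$, then $\mathbf Y'\in[\mathbf Y]$.*

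**Lemma 2** *For a regular design and $p\ge d+1$, we have $\delta_{p+1}\le\max(\delta_p-1,0)$.*

Since $\delta_{d+1}\le d(d+1)$, these two results already give a finite-sample bound.

**Corollary 1** *For every regular design, the conclusion of Theorem 3 holds when $p\ge n^2$.*

Reducing $n^2$ to about $2n$ is the main technical step. It requires a further property of the design.

**Definition 5 (Separating)** Let $J=\{1,\dots,r\}$ and $k<n$. A set $I$ of rows is *rich* for a set $G$ of resamples if every nontrivial complex linear combination of $(w_t)_{t\in G}$ has at least $5r$ nonzero entries in $I$. A regular design is $(r,k)$-*separating* if the following hold.

- (S1) The resamples in $J$ form a regular design.
- (S2) The set of all rows is rich for $J\cup\{u\}$, for every $u\le T$.
- (S3) For each $t\in J\setminus\{1\}$ there is a set $G_t\subset J$ containing $1$ and $t$ with the following property. The set $I_t$ of rows absent from all resamples in $J\setminus G_t$ has at most $k$ elements, is rich for $G_t$, and contains two rows of $S_1\cap S_t$.

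**Theorem 4** *For an $(r,k)$-separating design, $\delta_p=0$ whenever $p\ge2n-2+4r^2k^2$.*

### 3.3 Number of resamples

Three rows with the same signature can be rotated about their mean without changing any resampled correlation. The next lemma shows that this triple birthday coincidence (cf. Diaconis and Mosteller, 1989) is the last obstruction to disappear as $T$ grows.

**Lemma 3** *Let $n\to\infty$ and $\log T=o(n)$.*

*(a) The probability that no three rows share a signature is $\exp\{-\binom n3\beta^T\}+o(1)$.*

*(b) Let $T\ge1.3\log n$. With probability $1-o(1)$, either three rows share a signature, or the design is $(r,k)$-separating with $r=\min(T,\lceil2\log n\rceil)$ and $k=3\log^3n$.*

*(c) If $T\ge Cn^3$ for a sufficiently large absolute constant $C$, then with probability $1-o(1)$ the design is regular and $\delta_{2n-3}=0$.*

## 4 Application

Suppose that $\mathbf R^{\rm Bag}$ is published together with the column means and standard deviations. Above the thresholds of Theorem 1, this determines the raw records up to their order and a simultaneous reflection through their mean. Withholding the random seed does not prevent it. Even without the means and standard deviations, $\mathbf R^{\rm Bag}$ determines the Kendall and Spearman matrices of the sample and all its standardized fourth moments.

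Very few resamples are needed. The quantity $\binom n3\beta^T$ falls below $0.01$ at $T=8$ for $n=100$, and at $T=20$ for $n=10^6$. For comparison, Wang et al. (2022) use $T=100$, mostly with $p=2n$, although our asymptotic results give no guarantee at their particular sample sizes.

Resampling alone does not have this effect. The bagged covariance matrix is a multiple of $\mathbf X^\top(\sum_tQ_t)\mathbf X$, so it is invariant under the orthogonal group of a single quadratic form. The separate standardization of each resample, which is what raises the rank of the estimator, is also what exposes the data.

## 5 Summary

The Bagging estimator of a correlation matrix is an invertible encoding of the standardized sample once there are slightly more than $2n$ variables and $1.337\log n$ resamples. Neither constant can be lowered.

Our results concern the exact matrix, and we do not quantify the effect of rounding or added noise. Near $p=2n$ we prove uniqueness but have no efficient algorithm. The case $p=2n-3$ remains open, as does the removal of the term $\log^8n$ when $T$ is small.

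## Appendix A: proofs of Lemmas & Theorems

Throughout, $\Psi$ extends analytically to the sphere minus finitely many subspaces of codimension at least two. That set is connected, so an analytic identity on an open subset of $\mathbb S$ holds on all of $\mathbb S$.

**Proof of Lemma 1** The forms $Q_t$ have rank at least 7 and distinct kernels. They are therefore irreducible and pairwise non-proportional, and no nonempty product of distinct ones is a square. Kummer theory (Lang, 2002, Ch. VI) gives the following fact.

> **(I)** The $2^T$ products $\prod_{t\in G}Q_t(x)^{1/2}$, $G\subset\{1,\dots,T\}$, are linearly independent over the complex rational functions of $x$. The same holds for products of the $pT$ roots $Q_t(x_j)^{1/2}$ in $p$ vector variables.

(a) A linear form vanishing on the image of an open set gives an identity $\sum_t\ell_t(x)Q_t(x)^{-1/2}=0$. By (I), every $\ell_t$ is zero.

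(b) The vector $\xi+\theta_tx$ is constant on $S_t$. Two rows of $S_t\cap S_u$ show that $\theta_t=\theta_u$ and that the two constants agree. The sets $S_t$ cover all rows, which proves the claim. The differential of $\Psi$ is
$$d\Psi_x(\xi)=\Big(Q_t(x)^{-1/2}\big[\xi-\tfrac{Q_t(x,\xi)}{Q_t(x)}\,x\big]_t\Big)_t,\tag{2}$$
so it vanishes only when $\xi\in\mathbb Rx$.

(c) Regard the blocks as bilinear forms on $V$. Then
$$\langle\Psi,B\Psi\rangle=\sum_t\frac{B_{tt}(x,x)}{Q_t(x)}+2\sum_{t<u}\frac{B_{tu}(x,x)}{\sqrt{Q_t(x)Q_u(x)}}.$$
By (I), this is constant exactly when all $B_{tu}(x,x)$ vanish and the first sum is constant. Clearing denominators shows that the latter means $Q_t$ divides $B_{tt}(x,x)$ for each $t$. An alternating form that kills both $\ker Q_t$ and $\ker Q_u$ is exactly an element of $\bigwedge^2(H_{S_t}\cap H_{S_u})=\bigwedge^2H_{S_t\cap S_u}$. □

**Proof of Theorem 2** The functions $\langle\Psi,B\Psi\rangle$ form a space of analytic functions of dimension at most $N(N+1)/2$. Saturation means that the $y_j$ span $V$ and that evaluation at them is injective on this space. This is an open condition. Each generic point lowers the dimension of a nonzero kernel by one, and $N\ge n-1$ by Lemma 1(b). This proves the second assertion. We now follow the algorithm.

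*Step 1.* Apply saturation to squares of linear forms. With Lemma 1(a), this shows that the $\Psi(y_j)$ span $E$. Hence $\psi_j=\Psi(y_j)$ up to an isometry. Since $\|\Psi\|^2=T$, saturation also shows that $\mathcal Q$ is the space in Lemma 1(c).

*Step 2.* Block-scalar operators belong to $\mathcal D$. Conversely, let $B\in\mathcal D$. Take $M\in\mathcal Q$ supported on the blocks $(t,u)$ and $(u,t)$, with $M_{tu}$ given by a decomposable form $\ell\wedge\ell'$. The block
$$(BM+MB)_{tt}=B_{tu}M_{tu}^\top+M_{tu}B_{tu}^\top$$
is scalar and has rank at most $4<\dim E_t$. It is therefore zero, and its trace gives $\operatorname{tr}(B_{tu}M_{tu}^\top)=0$. Such $M_{tu}$ span the space containing $B_{tu}$, so $B_{tu}=0$. Thus the joint eigenspaces of $\mathcal D$ are the $E_t$, in some order.

*Step 3.* Under $E_t\cong H_{S_t}$, the range of $\pi_t$ is $H_{S_1\cap S_t}$. So $\pi_t[y]_t=0$ exactly when $y$ is constant on $S_1\cap S_t$. It follows that $\pi_t[y]_t=\Gamma_0[y]_1$ for a linear map $\Gamma_0$ of rank at least 3, and that $\Gamma_0\psi_{1j}\ne0$. One solution is $\Gamma=\Gamma_0$ with $\rho_{tj}=(Q_t(y_j)/Q_1(y_j))^{1/2}$.

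For any solution, the $2\times2$ minors of $(\Gamma\psi_{1j},\Gamma_0\psi_{1j})$ vanish. By saturation, $\Gamma z$ and $\Gamma_0z$ are linearly dependent for all $z\in E_1$. Since $\Gamma_0$ has two independent coordinates, unique factorization in these minors gives $\Gamma=\kappa_t\Gamma_0$ with $\kappa_t\ne0$. Put $\kappa_1=1$. The map $y\mapsto(\kappa_t[y]_t)_t$ identifies $V$ with $\tilde V$. Under this identification,
$$x_j=y_j/Q_1(y_j)^{1/2},\qquad \tilde Q_t=\kappa_t^2Q_t .$$

*Step 4.* We have $K_t=V_{S_t^c}$. Let $x$ be supported on $S_t^c$. Then $Q_ux$ has entries $w_{iu}(x_i-\mu_u(x))$. If it lies in $H_{S_v}$, a row of $S_t\cap S_u\cap S_v^c$ shows that $\mu_u(x)=0$. Hence
$$Q_u(K_t)\cap H_{S_v}=H_{S_t^c\cap S_u\cap S_v},$$
the reverse inclusion being obtained from $x_i=\ell_i/w_{iu}$ on the support of $\ell$.

The sets $S_t^c\cap S_u\cap S_v$ cover $S_t^c$ by (R2). By (R1), two of them intersect whenever their pairs $\{u,v\}$ share an index. So the spaces above sum to $H_{S_t^c}$, and $K_t^*=V_{S_t}$.

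We have $\bigcap V_{I}=V_{\bigcap I}$ for any family of sets $I$ that does not cover all rows. By (R1), the eight intersections are therefore the spaces $V_I$ for the eight atoms $I$ generated by $S_1,S_2,S_3$. Thus $\hat V=\mathbb R^n$ and $g=\gamma\mathbf 1$ with $\gamma\ne0$.

*Step 5.* The form $\ell_t=\kappa_tw_t/\sqrt n$ is a solution. Let $g_I$ be the components of $g$. By (R1), $S_t$ meets at least three atoms, and $\ell_t(g_I)\neq0$ on these. Their pairwise products determine three such values up to a common sign. The relation $\ell_t(x)=-\tilde Q_t(x,g_I)/\ell_t(g_I)$ then determines $\ell_t$ on every other summand, and two choices of $I$ cover all summands. So $\ell_t$ is unique up to sign, and $D_t=\kappa_t^2\operatorname{diag}(w_t)$.

*Step 6.* The joint eigenspaces are spanned by the coordinate vectors of rows with proportional signatures. By (R3) they have dimension one or two, and on each of them $D$ is a multiple of the standard inner product. The basis produced is therefore $\gamma e_1,\dots,\gamma e_n$, in some order. The output is $\operatorname{sign}(\gamma)\mathbf Y$ with its rows in that order. □

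The algorithm sees only the Gram matrix, so Theorem 2 has the following consequence.

> **(U)** Suppose two families are saturated for two regular $n\times T$ designs and have the same Gram matrix (1). Then they differ by a row permutation and a common sign.

**Proof of Theorem 3** There are finitely many designs, so fix $\mathbf W'$, with maps $\Psi'$ and $\Phi'_p$. The set of $\mathbf Y$ admitting a solution $\mathbf Y'\notin[\mathbf Y]$ is semialgebraic. Suppose it has full dimension. A semialgebraic set admits a semialgebraic section over its projection, and such a section is smooth on a dense open set (Bochnak et al., 1998). So there is a smooth map $F=(F_1,\dots,F_p)$ on a product $U=\prod_j U_j$ of small balls with
$$\Phi'_p\circ F=\Phi_p,\qquad F(\mathbf Y)\notin[\mathbf Y].$$
After shrinking $U$, the differential $d\Phi_{p-1}$ is injective at every subfamily of size $p-1$.

Delete column $l$. Then $\Phi'_{p-1}(F_{-l}(\mathbf Y))=\Phi_{p-1}(\mathbf Y_{-l})$, and the right side has differential of rank $(p-1)d$. So $d\Phi'_{p-1}$ is injective at $F_{-l}(\mathbf Y)$, and $dF_{-l}$ is surjective. Differentiating with respect to $y_l$ shows that $F_{-l}$ does not depend on $y_l$. As $l$ is arbitrary, $F_j(\mathbf Y)=f_j(y_j)$ for local diffeomorphisms $f_j$. Therefore
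$$\langle\Psi'(f_j(x)),\Psi'(f_l(y))\rangle=\langle\Psi(x),\Psi(y)\rangle\qquad(x\in U_j,\ y\in U_l,\ j\ne l).$$

By Lemma 1(a) for both designs, there are surjective linear maps $O_j$ with $\Psi'\circ f_j=O_j\Psi$ and $O_j^\top O_l=I$ for $j\ne l$. They are invertible. Since $p\ge3$, they all equal one isometry.

Take $\mathbf Y\in U$. Append finitely many points of $U_1$ to it, and their images under $f_1$ to $F(\mathbf Y)$, so that both enlarged families are saturated. They have the same Gram matrix, so (U) gives $F(\mathbf Y)\in[\mathbf Y]$. This is a contradiction. □

Let $L_x$ be the image of $d\Psi_x$. By Lemma 1(b), the kernel of $d\Phi_p$ is isomorphic to the space of *motions*. These are the families of velocities $\dot\psi_j\in L_{y_j}$ satisfying
$$\langle\dot\psi_j,\psi_l\rangle+\langle\psi_j,\dot\psi_l\rangle=0\quad\text{for all }j,l,\tag{3}$$
where $\psi_j=\Psi(y_j)$. The equations with $j=l$ hold automatically.

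**Proof of Lemma 2** By Lemma 1(a), the linear forms $\langle\cdot,\Psi(x_l)\rangle$, $l\le d$, are independent on $L_y$ for generic $x_1,\dots,x_d,y$. So in a generic family, the velocities of any $d$ points determine all the others. Restriction of motions from $p+1$ points to $p$ points is therefore injective, and $\delta_{p+1}\le\delta_p$.

Suppose $\delta_{p+1}=\delta_p>0$. Then restriction is bijective for generic families. Fix generic $x_1,\dots,x_p$ and a nonzero motion. It extends to a generic point $y$ with a velocity $\xi(y)\in L_y$. This velocity is determined by those of $x_1,\dots,x_d$, so it is analytic on some ball $U$.

For generic $y,y'\in U$, restrict the extended motion to $x_1,\dots,x_{p-1},y$, and then extend it to $y'$. Since $p-1\ge d$, the new velocity is $\xi(y')$. By continuity,
$$\langle\xi(y),\Psi(y')\rangle+\langle\Psi(y),\xi(y')\rangle=0\qquad\text{on }U\times U.$$
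By Lemma 1(a), $\xi=\Omega\Psi$ for a skew-symmetric operator $\Omega$. Moreover $\Omega\neq0$, since otherwise (3) would make the original motion zero.

The local flow $f_s$ of this tangent field satisfies $\Psi\circ f_s=e^{s\Omega}\Psi$. Apply it to a saturated family in $U$. For small $s$ the family stays saturated and keeps its Gram matrix. By (U) it stays in a finite set, so it does not move. Then $\Omega$ vanishes on a spanning set, which is a contradiction. □

**Proof of Theorem 4** We bound $\delta_p$ by counting the motions of a degenerate complex configuration. All spaces are complexified, and all forms are extended bilinearly. For $c\in\mathbb C^T$ write $c\otimes x=(c_t[x]_t)_t$. Vectors in $\mathbb C^J$ are extended by zeros.

*Step 1: zero sets of quadrics.* We use a standard dimension count (cf. Birch, 1962). Suppose that every nontrivial combination of $h$ quadratic forms has rank at least $2h+2$. The points where their gradients are dependent lie in a union of kernels indexed by $\mathbb P^{h-1}$, which has codimension greater than $h$. Each component of the common zero set has codimension at most $h$. So the gradients are independent at its generic point, and its codimension is exactly $h$. Restriction to a hyperplane lowers ranks by at most two, and the same count still applies there. Hence no component lies in a hyperplane.

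A combination of $h$ of the forms $Q_t$ is a diagonal matrix plus a matrix of rank at most $h$. By (S2), the count therefore applies to $J$ and to each $J\cup\{u\}$. Let
$$\mathcal Z=\{z\in V:Q_t(z)=0\text{ for all }t\in J\}.$$
It has a dense open subset $\mathcal Z^\circ$ on which $z$ has distinct entries, the forms $Q_tz$ $(t\in J)$ are independent, and $Q_u(z)\ne0$ for $u\notin J$. The set $\mathcal Z^\circ$ spans $V$. By (S3), the count also applies to the forms $Q_u$, $u\in G_t$, on $V_{I_t}$. The other forms indexed by $J$ vanish there, so $\mathcal Z\cap V_{I_t}$ spans $V_{I_t}$.

*Step 2: limit frames.* Take a complex $x$ with distinct entries and all $Q_t(x)\ne0$, and choose the square roots in (1) and (2) arbitrarily. This gives a vector $\psi$ and a $d$-dimensional space $L\perp\psi$. Call $(\psi,L)$ a *frame*. We use the same name for any pair obtained from these by rescaling $\psi$ and taking limits.

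Equations (3) define the motions of any $p$ frames, and *these form a space of dimension at least $\delta_p$*. Indeed, by (I), a minor of the linear system that vanishes on $\mathbb S^p$ vanishes for all complex points and all choices of roots. Rescaling does not change the dimension, and passing to a limit cannot decrease it.

Let $c\in\mathbb C^J$ have no zero entry, and let $z\in\mathcal Z^\circ$. By the implicit function theorem there are $x_\varepsilon\to z$ with $Q_t(x_\varepsilon)=\varepsilon^2/c_t^2$ for $t\in J$. With suitable roots, $\varepsilon\Psi(x_\varepsilon)\to c\otimes z$.

Let $\theta\in\mathbb C^J$, and let $\xi$ satisfy $Q_t(z,\xi)=0$ for $t\in J$. Choose $\xi_\varepsilon\to\xi$ with $Q_t(x_\varepsilon,\xi_\varepsilon)=-\theta_tQ_t(x_\varepsilon)$ for $t\in J$. By (2),
$$\varepsilon\,d\Psi_{x_\varepsilon}(\xi_\varepsilon)\longrightarrow\big(c_t[\xi+\theta_tz]_t\big)_{t\in J}.\tag{4}$$
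By (S1) and Lemma 1(b), these limits form a space $L$ of dimension $(n-1-r)+r-1=d$. So $(c\otimes z,L)$ is a frame, and $L\cap(c\otimes V)$ has codimension at most $r$ in $L$. Taking further limits gives a frame with this last property at $c\otimes z$ for every $z\in\mathcal Z$.

*Step 3: the configuration.* Choose a basis $x_1,\dots,x_{n-1}$ of $V$ in $\mathcal Z^\circ$, and generic $a,b\in(0,\infty)^J$. The *main frames* are the $2n-2$ frames (4) at the points $a\otimes x_j$ and $b\otimes x_j$.

We add *probes* as follows. Let $t$ run over $J\setminus\{1\}$, let $z$ run over a basis of $V_{I_t}$ contained in $\mathcal Z$, and let $c$ run over a fixed basis of $\mathbb C^J$ whose vectors have no zero entry. Put $c'_u=c_u$ for $u\in G_t$, and $c'_u=(1+u)c_u$ for $u\in J\setminus G_t$. Since $[z]_u=0$ for $u\in J\setminus G_t$, we have $c\otimes z=c'\otimes z$. Place at this one point the two frames given by $c$ and by $c'$. There are at most $r^2k$ such pairs.

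*Step 4: the probes have little freedom.* Let $\dot\psi,\dot\psi'$ be the velocities of one pair. Subtracting their equations with the main frames gives
$$\dot\psi-\dot\psi'\perp a\otimes V+b\otimes V.$$
On a subspace of codimension at most $2r$, we have $\dot\psi=c\otimes\zeta$ and $\dot\psi'=c'\otimes\zeta'$. There $(\zeta,\zeta')$ lies in the kernel of
$$\sum_{u\in J}\begin{pmatrix}a_u\\ b_u\end{pmatrix}\begin{pmatrix}c_u&-c'_u\end{pmatrix}\otimes\big(\operatorname{diag}(w_u)-w_uw_u^\top/n\big).$$
Up to a matrix of rank at most $r$, this is a direct sum of $n$ blocks of size $2\times2$. By the Cauchy–Binet formula, block $i$ has determinant
$$-\sum_{u<v}w_{iu}w_{iv}\,(a_ub_v-a_vb_u)(c_uc'_v-c_vc'_u).$$

If $i\notin I_t$, row $i$ occurs in some $u\in J\setminus G_t$ and, by (S1), in another $v\in J$. Then $c_uc'_v\ne c_vc'_u$. The polynomials $a_ub_v-a_vb_u$, $u<v$, are linearly independent, so the determinant is nonzero for generic $a,b$. The kernel thus has dimension at most $2k+r$. Since $k\ge5r$, the velocities of each pair lie in a space of dimension at most $2k+3r\le3k$.

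*Step 5: a motion that fixes the probes is zero.* Write the velocity at $a\otimes x_j$ as $(a_v[\xi_j+\theta_{vj}x_j]_v)_{v\in J}$. By (3) it is orthogonal to every probe. Letting $c$ and $z$ run over their bases, we obtain
$$(\xi_j+\theta_{vj}x_j)_i=\mu_v(\xi_j+\theta_{vj}x_j)\qquad(v\in J,\ i\in I_t\cap S_v).$$
Use $v=1$ and $v=t$ with two rows of $I_t\cap S_1\cap S_t$. The entries of $x_j$ are distinct, so $\theta_{1j}=\theta_{tj}$. After absorbing this common value into $\xi_j$, the velocity is $a\otimes\xi_j$, and the same display gives $\mu_1(\xi_j)=\mu_t(\xi_j)$. Choose the representative of $\xi_j$ for which all these means vanish.

Define an $n\times n$ matrix $A$ by $A\mathbf 1=0$ and $Ax_j=\xi_j$. Define $B$ in the same way from the frames at $b\otimes x_j$. Then $Q_t(Ax,y)=(Ax)^\top\operatorname{diag}(w_t)y$ for all $x,y$ and $t\in J$, and similarly for $B$. Put $D_{ab}=\sum_ta_tb_t\operatorname{diag}(w_t)$, and define $D_{aa}$ and $D_{bb}$ likewise. The equations (3) among the main frames become
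$$A^\top D_{aa}+D_{aa}A=0,\qquad B^\top D_{bb}+D_{bb}B=0,\qquad A^\top D_{ab}+D_{ab}B=0.$$
Eliminating $B$ and $A^\top$ shows that $A$ commutes with the diagonal matrix $\Delta=D_{aa}D_{bb}D_{ab}^{-2}$.

View $\Delta_{ii}$ as a rational function of $(a,b)$. Row $i$ occurs in at least two resamples of $J$, so $\sum_{t\in J}w_{it}a_tb_t$ is irreducible and does not divide the numerator. Hence, for generic $a,b$, the equality $\Delta_{ii}=\Delta_{i'i'}$ forces rows $i$ and $i'$ to have proportional signatures on $J$. By (S1), $D_{aa}A$ is therefore block diagonal with blocks of size at most two. It is skew-symmetric and kills $\mathbf 1$, so it is zero. Thus $A=B=0$.

We have constructed at most $2n-2+2r^2k$ frames whose motions form a space of dimension at most $3r^2k^2$. By Step 2 and Lemma 2, adding $3r^2k^2$ more points makes $\delta_p$ zero. Since $2r^2k\le r^2k^2$, the theorem follows. □

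**Proof of Lemma 3** We use two standard comparisons with independent Poisson(1) counts. First, the counts of a fixed number of rows in one resample are within $O(1/n)$ of independent Poisson variables in total variation. Second, a multinomial column is a Poisson column conditioned on an event of probability at least $1/(e\sqrt n)$. So the probability of an event involving $h$ resamples is at most $(e\sqrt n)^h$ times its Poisson probability.

(a) Put $\lambda_n=\binom n3\beta^T$ and $\beta_s=e^{-s}\sum_k(k!)^{-s}$. Then $\beta_s\le\beta e^{3-s}$ for $s\ge3$. Suppose first that $T=O(\log n)$ and $\lambda_n$ is bounded. Then $ne^{-T}\to0$. By the first comparison, prescribed disjoint groups of sizes $s_1,s_2,\dots$ each have a common signature with probability $(1+o(1))\prod_i\beta_{s_i}^T$.

Consider the $h$-th factorial moment of the number of coinciding triples. Disjoint triples contribute $\lambda_n^h+o(1)$. Overlapping triples form a group of size $s\ge4$ and contribute $o(1)$, because
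$$n^s\beta_s^T\le n^3\beta^T(ne^{-T})^{s-3}\to0.$$
The method of moments gives the claim along every subsequence on which $\lambda_n$ converges. The remaining cases follow because the probability in question increases with $T$.

(b) By the second comparison, (R1) fails with probability at most $16T^4(e\sqrt n)^4(1-e^{-4})^n=o(1)$.

Now consider the first $r$ resamples. Condition (R2) fails for them with probability $O(nre^{-r})=o(1)$. With probability $1-o(1)$, all their counts are at most $\log n$. For coprime positive integers $m_1<m_2$, two independent Poisson counts form an integer multiple of $(m_1,m_2)$ with probability at most
$$e^{-2}\sum_{h\ge0}\frac1{h!\,(2h)!}<0.206 .$$
So unequal proportional signatures occur with probability at most $O(n^2\log^2n\cdot0.206^{\,r})+o(1)$. This is $o(1)$ because $1.3\log(1/0.206)>2$. If $T>r$, part (a) excludes coinciding triples in the first $r$ resamples. If $T=r$, such triples are the alternative allowed in the statement. This gives (S1). Conditions (R2) and (R3) pass from the first $r$ resamples to the whole design.

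For (S2) and (S3) we work with Poisson counts, at the cost of a factor $e^{O(\log^2n)}$. A Poisson vector lies in a given hyperplane with probability at most $1/e$. Scan $h$ independent rows, collecting a basis of $\mathbb R^G$ and starting again each time one is complete. Each row makes progress with conditional probability at least $1-1/e$. So, except with probability $e^{-ch}$, we obtain at least $\lfloor h/(2|G|)\rfloor$ disjoint bases. A nontrivial combination of the columns in $G$ is nonzero on some row of each basis. Taking $h=n$, and a union bound over $u$, gives (S2).

For (S3), fix $G_t\ni1,t$ with $|J\setminus G_t|=\lfloor\log n-3\log\log n\rfloor$. Except with probability $e^{-c\log^3n}$,
$$\tfrac12\log^3n\le|I_t|\le3\log^3n .$$
The counts in $G_t$ are independent of $I_t$. With a failure probability of the same form, $I_t$ therefore contains at least $c\log^2n\ge5r$ disjoint bases, and two rows of $S_1\cap S_t$. A union bound over $t$ finishes the proof of (b).

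(c) Regularity follows from (a) and (b). Let $p=2d+1=2n-3$. Fix pairwise non-proportional points $x_1,\dots,x_p\in\mathbb S$, and a hyperplane $H\subset V$ containing none of them. Correlations are scale invariant, so we may take all tangent vectors in $H$. The Jacobian of $\Phi_p$ is then square, because $\binom p2=pd$.

In resample $t$, the correlation of $x$ and $y$ has differential $(Q_t(x)Q_t(y))^{-1/2}\omega_t$, where
$$\omega_t(\xi,\eta)=Q_t(\xi,y)+Q_t(x,\eta)-Q_t(x,y)\Big\{\frac{Q_t(x,\xi)}{Q_t(x)}+\frac{Q_t(y,\eta)}{Q_t(y)}\Big\}.$$
Take $(x,y)=(x_j,x_l)$ and a nonzero $(\xi,\eta)\in H^2$. We claim that $\omega_t(\xi,\eta)\ne0$ with probability at least an absolute constant $c>0$.

To prove this, write
$$Q_w(x,y)=n^{-1}\sum_{i<i'}w_iw_{i'}(x_i-x_{i'})(y_i-y_{i'}).$$
Then $f(w)=Q_w(x)Q_w(y)\,\omega_w(\xi,\eta)$ is a homogeneous polynomial of degree 6 in $w$. As a quadratic form in $w$, $Q_w(x)$ has rank 3 and is irreducible. It divides neither $Q_w(y)$ nor $Q_w(x,y)$, because $y$ is not proportional to $x$. If $f\equiv0$, it must therefore divide $Q_w(x,\xi)$. This forces $\xi\in\mathbb Rx\cap H=\{0\}$. Similarly $\eta=0$. Hence $f\not\equiv0$.

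Substitute $w_n=n-\sum_{i<n}w_i$, and choose a monomial $w_{i_1}\cdots w_{i_h}$ of top degree $h\le6$. The iterated difference of $f$ in the directions $e_{i_\nu}-e_n$ is a nonzero constant. Let $w$ satisfy $w_n=6$ and $w_{i_1}=\dots=w_{i_h}=0$. Then $f$ is nonzero at one of the $2^h$ points involved in the difference at $w$. Each of these points has multinomial probability at least that of $w$. Therefore
$$\Pr(f\ne0)\ge2^{-6}\Pr(w_n=6,\ w_{i_1}=\dots=w_{i_h}=0)\ge c$$
for large $n$, which proves the claim.

Assign disjoint batches of $C'n$ resamples to the $\binom p2$ pairs $jl$. By the claim, each new resample enlarges a proper span of the forms $\omega_t$ with probability at least $c$. For large $C'$, with probability $1-o(1)$, the forms in every batch span the dual of $H^2$ at the corresponding pair.

Orient the complete graph on $2d+1$ vertices so that every out-degree is $d$. Give the edges leaving $j$ the $d$ coordinate forms of the $j$-th tangent vector. These forms have determinant $\pm1$, and each is a combination of forms from the batch of its edge. By multilinearity there is an injective labelling $\tau$ of the edges by resamples with $\det(\omega_{\tau(jl)})\ne0$.

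Now let the points vary, and expand the Jacobian determinant by multilinearity:
$$\sum_{\sigma}\ \det(\omega_{\sigma(jl)})\prod_{j<l}\big(Q_{\sigma(jl)}(x_j)\,Q_{\sigma(jl)}(x_l)\big)^{-1/2},$$
where $\sigma$ runs over all labellings. Suppose the product for $\sigma$ is a rational multiple of the product for $\tau$. Then at each vertex, $\sigma$ uses the same $p-1$ distinct labels as $\tau$. The only label that $\tau$ uses at both $j$ and $l$ is $\tau(jl)$, so $\sigma=\tau$. By (I), the term of $\tau$ cannot cancel. Hence $\delta_{2n-3}=0$. □

**Proof of Theorem 1** *Upper bounds.* Fix a design for which the estimator is defined. If $p\le2n-4$, then $\binom p2<pd$, so $d\Phi_p$ has a nonzero kernel everywhere. The same is true for every $p$ if three rows share a signature. Indeed, rotating these three coordinates about the axis $(1,1,1)$ preserves standardization and every $Q_t$, and it moves each point of $\mathbb S^p$.

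Outside a null set, $\Phi_p$ has locally constant rank, so in both cases its fibres are locally manifolds of positive dimension. The set of $\mathbf Y$ on which a given map $\hat{\mathbf Y}$ succeeds meets each fibre in at most $2\,n!$ points. By the constant rank theorem and Fubini's theorem, this set is null. Since $\mathbf Y$ has a density, (c) follows. Together with Lemma 3(a), this also gives the upper bound in (a).

*Lower bounds.* Let $\hat{\mathbf Y}$ return an element of $\mathbb S^p$ that reproduces the observed matrix under some regular design, whenever one exists. This choice can be made semialgebraic, and hence measurable. By Theorem 3, it succeeds almost surely whenever the true design is regular and $\delta_{p-1}=0$.

In (a) we may assume $T\ge1.3\log n$, since otherwise the claimed value tends to zero. The bound then follows from Lemma 3(a,b) and Theorem 4, because $4r^2k^2=O(\log^8n)$. The statement about Algorithm 1 follows from Lemma 3(a,b) and Theorem 2, because $N(N+1)/2\le(nT)^2$. Finally, Lemma 3(c) and Lemma 2 show that with probability $1-o(1)$ the design is regular and $\delta_{p-1}=0$ for all $p\ge2n-2$. This proves (b). □
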